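\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\V}{\mathcal V}
\newcommand{\U}{\mathcal U}
\newcommand{\F}{\mathbb F}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\ham}{\operatorname{ham}}

\title{Symmetry as the Cost of a New Vocabulary: Tight Sample Bounds for Bijective Token Mapping with New-to-New Transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A frozen language model can acquire a new token by mapping it to an old one. \citet{pethkar} analyze this for a Markov model in which every new token is followed by an old token, and leave transitions among new tokens open. We determine what such transitions are worth when the map is a bijection. Let a known first-order chain on $T$ tokens have entries at most $1/b$ and rows pairwise at squared Hellinger distance at least $\gamma$, where $\gamma\le 1/600$ and $1/\gamma\le b\le T/4$. We observe independent transitions out of uniformly drawn new tokens. In the worst case over such chains, recovering the bijection with probability $7/8$ takes $\Theta(T\log T/\gamma)$ transitions in total, of which
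\[
\Theta\Big(\frac{T}{\gamma^2 b}\big(\log T+\log^2(\gamma b)\big)\Big)
\]
must be new-to-old. The rest may be new-to-new. For fixed $\gamma$ and $b=T/4$, this is $\Theta(\log^2T)$ new-to-old transitions. Adding tokens one at a time, each learned from transitions into the current dictionary, needs $\Omega(T\log T)$. The lower bound comes from chains with linear symmetries over $\F_2$. The matching estimator, which is not computationally efficient, rests on a covering bound for the approximate symmetries of an arbitrary bounded matrix.
\end{abstract}

\section{Introduction}

Giving a new token the embedding of an existing token extends a language model without changing what it already knows. \citet{pethkar} study how much data is needed to choose that existing token. They represent the model by a Markov matrix and identify each new token from the old tokens that follow it. For $m$ new and $T$ old tokens, their one-to-one theorem asks for order $m\log(mT)$ such transitions, times a factor depending on a separation margin and a probability floor.

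When the new tokens form a second language, these are the scarce transitions. A new-to-old transition is a switch of language in mid-sentence, while ordinary text in the new language consists of new-to-new transitions. The theory of \citet{pethkar} excludes the latter. Its authors suggest handling them by introducing the new tokens sequentially, and defer a full analysis. This leads to our question:
\begin{quote}
\emph{How many new-to-old transitions does a new vocabulary need, once transitions among the new tokens are available?}
\end{quote}

New-to-new transitions cannot distinguish two maps that differ by a symmetry of the chain, and a small sample of them cannot distinguish maps that differ by an approximate symmetry. New-to-old transitions must resolve this ambiguity. We show that its worst-case size is controlled by $w=\gamma b$, the product of the Hellinger margin $\gamma$ and the branching factor $b$. Roughly, $w$ is the least number of successors on which two rows must differ.

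Our results are for a known first-order chain, an injective token map, and independent transitions out of uniformly drawn new tokens. They assume $w\ge1$. The lower bounds also assume $\gamma\le1/600$, $T\ge4b$ and $m\ge2400w$, and they hold for a worst-case chain.

\begin{itemize}
\item \textbf{A lower bound (\S\ref{sec:lower}).} However many new-to-new transitions are observed, exact recovery needs order $\frac{m}{\gamma w}(\log m+\log^2w)$ transitions whose successor is shown under its old name. It also needs order $\frac m\gamma\log m$ transitions in total.

\item \textbf{A matching estimator (\S\ref{sec:upper}, \S\ref{sec:entropy}).} For $m=T$, one estimator attains both bounds at once, on every admissible chain. The number of new-to-old transitions can therefore be cut by a factor of order $w/(1+\log^2w/\log T)$, and no further, while the total changes by only a constant factor. For $m<T$ the bounds match when $w\ge T^{\Omega(1)}$.

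\item \textbf{The cost of sequential introduction (\S\ref{sec:seq}).} When $m=T$ and $w\ge T^{\Omega(1)}$, identifying even one token from new-to-old transitions alone needs order $T\log T/\gamma$ of them. For fixed $\gamma$ and $b=T/4$, joint estimation identifies every token with $O(\log^2T)$ of them.
\end{itemize}

Section~\ref{sec:setup} gives the model and Section~\ref{sec:main} the theorems. Section~\ref{sec:examples} constructs the hard chain, and shows by a counterexample why we use a Hellinger margin in place of a KL margin. Sections~\ref{sec:related} and~\ref{sec:discussion} cover earlier work and limitations. Proofs are in Appendix~\ref{app}.

\section{Problem Setup and Preliminaries}\label{sec:setup}

\paragraph*{Notation.} Logarithms are natural, and $\|\cdot\|$ is the Euclidean or Frobenius norm. For probability vectors, $h^2(p,q)=\sum_y(\sqrt{p_y}-\sqrt{q_y})^2\in[0,2]$. The letters $C,\kappa$ denote positive absolute constants that may change between occurrences. We write $\sigma u$ for $\sigma(u)$, and $\ham(\sigma,\tau)$ for the number of points at which two maps differ.

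\subsection{Token Mapping in a Markov Model}

The old vocabulary $\V$ has $T\ge3$ tokens. The pretrained model is a known stochastic matrix $P$ on $\V$, with rows $p^{(v)}=P(v,\cdot)$. The new vocabulary $\U$ is disjoint from $\V$ and has $m\le T$ tokens. An unknown injection $\pi:\U\to\V$ gives the old token that each new token stands for. The goal is to recover $\pi$ exactly. Token $u$ can then be given the embedding of $\pi u$, which leaves $P$ unchanged. The case $m=T$ is a complete second vocabulary.

\subsection{Transitions among New Tokens}

Draw $u$ uniformly from $\U$ and then $y\sim p^{(\pi u)}$. This transition can be reported in two ways.
\begin{itemize}
\item An \emph{anchored} sample is $(u,y)$: the successor has its old name. This is the data of \citet{pethkar}. Its law is $Q^0_\pi$.
\item A \emph{native} sample is $(u,\pi^{-1}y)$ if $y\in\pi\U$, and $(u,y)$ otherwise: the successor has its new name whenever it has one. Its law is $Q^1_\pi$.
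\end{itemize}
When $m=T$, the anchored samples are exactly the new-to-old transitions, and the native samples are exactly the new-to-new transitions.

\section{Main Results}\label{sec:main}

\begin{definition}[Training data]
The data are $N_0$ samples from $Q^0_\pi$ and $N_1$ samples from $Q^1_\pi$, all independent. An estimator, possibly randomized, is \emph{$\delta$-correct} for $P$ if, for every injection $\pi$, it returns $\pi$ with probability at least $1-\delta$.
\end{definition}

\begin{assumption}[Margin]\label{as:margin}
$h^2(p^{(v)},p^{(v')})\ge\gamma$ for all $v\ne v'$.
\end{assumption}

\begin{assumption}[Branching]\label{as:branch}
Every entry of $P$ is at most $1/b$, and $w:=\gamma b\ge1$.
\end{assumption}

Assumption~\ref{as:branch} says that each row is spread over at least $b$ successors. It places no other restriction on the support, and none on column sums or mixing time. Section~\ref{sec:kl} compares Assumption~\ref{as:margin} with the KL margin of \citet{pethkar}.

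\subsection{How Many Anchored Samples Are Necessary}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $\gamma\le1/600$, $w=\gamma b\ge1$, $T\ge4b$ and $2400w\le m\le T$. There is a matrix $P$ satisfying Assumptions~\ref{as:margin} and~\ref{as:branch} such that, for $\delta\le1/8$, every $\delta$-correct estimator has
\[
N_0\ge\kappa\,\frac{m}{\gamma^2b}\Big(\log\frac m\delta+\log^2w\Big)
\qquad\text{and}\qquad
N_0+N_1\ge\kappa\,\frac m\gamma\log\frac m\delta .
\]
The first bound holds even if the estimator is told $Q^1_\pi$ exactly.
\end{theorem}

The matrix is built in Section~\ref{sec:hard} and the proof is in Appendix~\ref{app:lower}. The vocabulary is cut into blocks of order $w$ tokens. Each block carries a symmetry group with order $\log^2w$ bits of entropy, and an anchored sample reveals $O(\gamma)$ of these bits. The term $\log m$ is the cost of getting every block right. Taking $b=1/\gamma$ shows that under a margin condition alone, native samples save at most a constant factor in the worst case.

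\subsection{A Matching Estimator}\label{sec:upper}

For $s\ge1$ define
\[
\Lambda(s)=\begin{cases}\log T+\log^2s&\text{if }m=T,\\ \log^2T&\text{if }m<T.\end{cases}
\]

\begin{theorem}\label{thm:upper}
Let $P$ satisfy Assumptions~\ref{as:margin} and~\ref{as:branch}, and let $\delta\le1/2$. A $\delta$-correct estimator exists whenever
\[
N_0\ge C\,\frac{m}{\gamma^2b}\Big(\Lambda(w)+\log\frac1\delta\Big)
\qquad\text{and}\qquad
N_0+N_1\ge C\,\frac m\gamma\log\frac T\delta .
\]
\end{theorem}

The estimator is given in Appendix~\ref{app:upper}. It builds a confidence set from the native samples and searches that set, from coarse to fine, with the anchored samples. It needs only $O(\gamma^{-1}\log(T/\delta))$ native samples per token, which for large $b$ is far too few to estimate a row of the new chain.

For $m=T$, the condition $m\ge2400w$ in Theorem~\ref{thm:lower} follows from the others. The two theorems then determine the worst-case feasible pairs $(N_0,N_1)$ up to absolute constants, for all $\gamma\le1/600$, $1/\gamma\le b\le T/4$ and $\delta\le1/8$. For fixed $\gamma$ and $\delta$ the total is always $\Theta(T\log T)$, and the anchored part is as follows.
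\begin{center}
\begin{tabular}{l|cccc}
branching factor $b$ & $1/\gamma$ & $e^{\sqrt{\log T}}$ & $T^a$, $0<a<1$ & $T/4$\\ \hline
order of $N_0$ & $T\log T$ & $Te^{-\sqrt{\log T}}\log T$ & $T^{1-a}\log^2T$ & $\log^2T$
\end{tabular}
\end{center}
For $m<T$, in the range of Theorem~\ref{thm:lower}, the bounds match whenever $w\ge T^a$, with constants depending on $a>0$.

\subsection{Counting Approximate Symmetries}\label{sec:entropy}

Let $M(x,y)=\sqrt{bP(x,y)}\in[0,1]$. For injections $\sigma,\tau$ and $i\in\{0,1\}$, put $d_i(\sigma,\tau)=\sqrt{bm}\;h(Q^i_\sigma,Q^i_\tau)$. Explicitly,
\begin{equation}\label{eq:d}
\begin{aligned}
d_0(\sigma,\tau)^2&=\sum_{u\in\U,\,y\in\V}\big(M(\sigma u,y)-M(\tau u,y)\big)^2,\\
d_1(\sigma,\tau)^2&=\sum_{u,u'\in\U}\big(M(\sigma u,\sigma u')-M(\tau u,\tau u')\big)^2\qquad\text{when }m=T .
\end{aligned}
\end{equation}
Assumption~\ref{as:margin} gives $d_0^2\ge w\ham$. The main step in Theorem~\ref{thm:upper} is that the maps close to $\pi$ in $d_1$ form few clusters in $d_0$.

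\begin{proposition}\label{prop:entropy}
Let $P$ have entries at most $1/b$. Fix $\pi$ and reals $k,t>0$ and $s\ge\max\{t,1\}$. The set
\[
\mathcal S=\{\sigma:\ \ham(\sigma,\pi)\le k,\ \ d_0(\sigma,\pi)^2\le ks,\ \ d_1(\sigma,\pi)^2\le kt\}
\]
can be split into at most $\exp\big(C\frac kt\Lambda(s)\big)$ parts of $d_0$-diameter at most $125\sqrt{kt}$. For $m=T$ this holds for every $M\in[0,1]^{\V\times\V}$, with $d_0,d_1$ defined by~\eqref{eq:d}.
\end{proposition}

The proof is in Appendix~\ref{app:entropy}. Under an approximate symmetry, permuting the rows of $M$ has nearly the same effect as permuting its columns. A small random sample of columns then locates most rows, which gives the factor $\log^2T$. For bijections, we also name a few pivot rows and columns. These shrink the candidates for most moved tokens from $T$ to $\mathrm{poly}(s,\log T)$ on average.

The proposition also bounds the number of exact symmetries.

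\begin{corollary}\label{cor:aut}
A digraph on $T\ge3$ vertices whose out-neighborhoods pairwise differ in at least $w\ge1$ vertices has at most $\exp\big(C\frac Tw(\log T+\log^2w)\big)$ automorphisms. This is tight up to $C$ whenever $w=4^r/2$ with $r\ge2$ and $4^r-1$ divides $T$.
\end{corollary}

Under this hypothesis, the distinguishing-set argument of \citet{babai} gives $\exp(O(\frac Tw\log^2T))$.

\subsection{Introducing Tokens One at a Time}\label{sec:seq}

Let $m=T$. A sequential procedure learns each new token from transitions into the current dictionary, and then adds it to that dictionary. Its first token must be learned from anchored samples alone. This is already expensive, even if the procedure chooses the first token after seeing those samples.

\begin{theorem}\label{thm:seq}
In the setting of Theorem~\ref{thm:lower}, with the same $P$, suppose $w\ge m^a$ for some $a\in(0,1]$. Consider a rule that sees only the anchored samples and outputs a pair $(u,v)\in\U\times\V$. If $\pi u=v$ with probability at least $1/2$ for every $\pi$, then
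\[
N_0\ge\kappa_a\,\frac m\gamma\log m,
\]
where $\kappa_a>0$ depends only on $a$.
\end{theorem}

The proof is in Appendix~\ref{app:seq}. For $m=T$, fixed $\gamma$ and $b=T/4$, sequential introduction thus needs $\Omega(T\log T)$ anchored samples where joint estimation needs $O(\log^2T)$. In the latter case almost no new token occurs in an anchored sample.

\section{Examples}\label{sec:examples}

\subsection{A Chain with Many Symmetries}\label{sec:hard}

Take parameters as in Theorem~\ref{thm:lower}. Let $n=4^r$ be the least power of $4$ that is at least $144w$, and let $\lambda=n/(3b)$. Then
\[
256\le n<576w,\qquad n\le b,\qquad m\ge4n,\qquad \lambda\le1/3 .
\]
Split $\V$ into blocks of size $n$, numbered $0,1,2,\dots$, and fewer than $n$ leftover tokens. Identify each block with $\F_2^r\times\F_2^r$. Let $\chi_0=0$, and for $x\neq0$ let
\[
\chi_x(y)=(-1)^{x_1\cdot y_2+x_2\cdot y_1}.
\]
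These are the nontrivial characters, so they are orthogonal and each sums to zero.

A token $x$ in a block has that block as its \emph{home}, and is given the distribution $\nu_x=\frac1n(1+\frac12\chi_x)$ on it. The leftover tokens have home block $0$. They are given the distributions $\frac1n(1-\frac12\chi_z)$ on it, for distinct vectors $z\neq0$. Let $\mu$ be uniform on the first $\lceil2b/n\rceil$ blocks, which contain between $2b$ and $3b$ tokens. Define
\[
p^{(x)}=(1-\lambda)\mu+\lambda\nu_x .
\]

\begin{lemma}\label{lem:hard}
This matrix has the following properties.
\begin{enumerate}
\item[(i)] It satisfies Assumptions~\ref{as:margin} and~\ref{as:branch}.
\item[(ii)] Rows with the same home agree outside that block. All their entries inside it are at least $1/(6b)$, are within $1/(3b)$ of each other, and are within a factor $3$ of each other.
\item[(iii)] Let $A\in GL_r(\F_2)$. Let $g$ act on one block other than block $0$ by $(x_1,x_2)\mapsto(Ax_1,A^{-\top}x_2)$ and fix all other tokens. Then $P(gx,gy)=P(x,y)$ for all $x,y$.
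\end{enumerate}
\end{lemma}

\begin{proof}
On the home block, $\lambda\nu_x(y)\in[\frac1{6b},\frac1{2b}]$. The vector $\mu$ is constant on each block and at most $\frac1{2b}$. This gives (ii) and the bound $1/b$ on the entries.

The patterns $0$ and $\pm\chi_z$, $z\ne0$, are pairwise at squared distance at least $n$. So $\|\nu_x-\nu_{x'}\|^2\ge\frac1{4n}$ for distinct tokens with the same home. For different homes it is at least $\frac2n$. Since all entries are at most $1/b$,
\[
h^2(p^{(x)},p^{(x')})\ge\frac b4\|p^{(x)}-p^{(x')}\|^2\ge\frac{b\lambda^2}{16n}=\frac n{144b}\ge\gamma .
\]
For (iii), $g$ preserves $\mu$, the zero vector and the form $x_1\cdot y_2+x_2\cdot y_1$, and no token outside the block has its home there.
\end{proof}

Each row has at most $4b$ nonzero entries, all at least $1/(6b)$. By $h^2\le\KL\le\chi^2$ and (ii), the least KL divergence between two rows lies in $[\gamma,576\gamma]$. The lower bounds therefore also apply under the hypotheses on the rows made by \citet{pethkar}, with floor $1/(6b)$ and KL margin $\Theta(\gamma)$.

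\subsection{A KL Margin Is Not Enough}\label{sec:kl}

Let $\gamma_{\rm KL}$ be the least KL divergence between two rows, and let all nonzero entries be at least $c$. If the rows share one support, then $\KL\le(2+\log\frac1c)h^2$ \citep[Lemma~5]{birgemassart}. Assumption~\ref{as:margin} then holds with $\gamma=\gamma_{\rm KL}/(2+\log\frac1c)$.

Theorem~1 of \citet{pethkar} allows different supports. It asserts that
\[
8m\max\{1,\ \log^2c/\gamma_{\rm KL}^2\}\log(2mT/\delta)
\]
anchored samples suffice. In that generality it is false. Take $m=1$, $T=3$ and the rows
\[
(1-c,\ c,\ 0),\qquad(1-c,\ 0,\ c),\qquad\big(c,\ \tfrac{1-c}2,\ \tfrac{1-c}2\big).
\]
As $c\to0$ we have $\gamma_{\rm KL}=(1-o(1))\log\frac1c$, so the asserted sample size for $\delta=1/4$ stays bounded. Under either of the first two rows, all $N_0$ successors equal the first token with probability $(1-c)^{N_0}$. Any estimator therefore errs on one of them with probability at least $(1-c)^{N_0}/2$, which tends to $1/2$. Our proofs do not use that theorem.

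\section{Related Work}\label{sec:related}

\paragraph*{Vocabulary expansion.} The Markov formulation, the one-to-one mapping problem and the question of new-to-new transitions come from \citet{pethkar}. They also introduce a branching factor, as a limit on the number of contexts in a higher-order chain. Here branching enters as a lower bound on spread, and a large value helps. Empirically, very small seed dictionaries can suffice to align two vocabularies \citep{artetxe}.

\paragraph*{Decipherment and unsupervised translation.} With native samples only, our problem is a substitution cipher under a bigram model, for which maximizing the likelihood is NP-hard \citep{nuhn}. The closest statistical work is \citet{goldwasser}. They bound the error of unsupervised translation in randomly generated languages, and their lower bound is also built from independent ambiguities. Their error bounds contain a term that persists with unlimited monolingual data. We allow worst-case chains and determine how much cross-lingual data removes all ambiguity.

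\paragraph*{Seeded graph matching.} A few known vertex pairs help to align correlated random graphs \citep{yartseva,mossel,fraiman}. Those results use a random graph model and exact seeds. Our chain is arbitrary. Moreover, by Theorem~\ref{thm:seq}, the anchored samples can be too few to yield even one seed on their own.

\paragraph*{Symmetries and local entropy.} Determining a symmetry from its values on a random set is the method of \citet{babai}. \citet{arora} use a related sampling idea for approximate isomorphism of dense graphs. Lemma~\ref{lem:twosided} builds on these ideas. What we add is a bound that is local, tolerates error, and has the sharp factor $\log T+\log^2w$. We are not aware of an earlier statement of Proposition~\ref{prop:entropy} or Corollary~\ref{cor:aut}. Passing from local entropy to an estimator through robust tests is due to \citet{lecam} and \citet{birge}. For a multistage version, see \citet{shrotriya}.

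\section{Discussion}\label{sec:discussion}

In the model studied here, transitions among new tokens leave the worst-case total sample size unchanged but can replace most new-to-old transitions. The part they cannot replace is set by the entropy of the approximate symmetries of the chain. For bijections, no admissible chain is harder, up to constants, than one built from independent blocks with linear symmetry groups.

\paragraph*{Limitations and future directions.} The results are theoretical, and the constants are large. The estimator searches over all injections, and we do not know what a polynomial-time method can achieve. We assume an exact injective map, uniform token frequencies and independent transitions. Assumption~\ref{as:branch} excludes rows with a dominant successor when $b$ is large. For $m<T$ and $w=T^{o(1)}$, our upper and lower bounds differ by logarithmic factors.

\begin{thebibliography}{99}
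\bibitem[Arora et~al.(2002)]{arora} S.~Arora, A.~Frieze and H.~Kaplan. A new rounding procedure for the assignment problem with applications to dense graph arrangement problems. \emph{Mathematical Programming} 92, 2002.
\bibitem[Artetxe et~al.(2017)]{artetxe} M.~Artetxe, G.~Labaka and E.~Agirre. Learning bilingual word embeddings with (almost) no bilingual data. \emph{ACL}, 2017.
\bibitem[Babai(1981)]{babai} L.~Babai. On the order of uniprimitive permutation groups. \emph{Annals of Mathematics} 113, 1981.
\bibitem[Birg\'e(1983)]{birge} L.~Birg\'e. Approximation dans les espaces m\'etriques et th\'eorie de l'estimation. \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete} 65, 1983.
\bibitem[Birg\'e and Massart(1998)]{birgemassart} L.~Birg\'e and P.~Massart. Minimum contrast estimators on sieves: exponential bounds and rates of convergence. \emph{Bernoulli} 4, 1998.
\bibitem[Fraiman and Nisenzon(2026)]{fraiman} N.~Fraiman and M.~Nisenzon. Exact recovery for seeded graph matching. arXiv:2602.06832, 2026.
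\bibitem[Goldwasser et~al.(2023)]{goldwasser} S.~Goldwasser, D.~F. Gruber, A.~T. Kalai and O.~Paradise. A theory of unsupervised translation motivated by understanding animal communication. \emph{NeurIPS}, 2023. arXiv:2211.11081.
\bibitem[Le~Cam(1986)]{lecam} L.~Le~Cam. \emph{Asymptotic Methods in Statistical Decision Theory}. Springer, 1986.
\bibitem[Mossel and Xu(2020)]{mossel} E.~Mossel and J.~Xu. Seeded graph matching via large neighborhood statistics. \emph{Random Structures \& Algorithms} 57, 2020. arXiv:1807.10262.
\bibitem[Nuhn and Ney(2013)]{nuhn} M.~Nuhn and H.~Ney. Decipherment complexity in 1:1 substitution ciphers. \emph{ACL}, 2013.
\bibitem[Pethkar et~al.(2026)]{pethkar} K.~Pethkar, Z.~Xiong, Z.~Shang and Y.~Li. Memory as a Markov matrix: sample efficient knowledge expansion via token-to-dictionary mapping. arXiv:2605.04308, 2026.
\bibitem[Shrotriya and Neykov(2022)]{shrotriya} S.~Shrotriya and M.~Neykov. Revisiting Le Cam's equation: exact minimax rates over convex density classes. arXiv:2210.11436, 2022.
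\bibitem[Yartseva and Grossglauser(2013)]{yartseva} L.~Yartseva and M.~Grossglauser. On the performance of percolation graph matching. \emph{ACM COSN}, 2013.
\end{thebibliography}

\appendix
\section{Proofs in Section~\ref{sec:main}}\label{app}

\subsection{Supporting Lemmas}

The first two lemmas are standard.

\begin{lemma}\label{lem:fano}
Let $H\ge1$ and $\delta\le1/8$. If a test identifies each of the laws $\mathbb P_0,\dots,\mathbb P_H$ with probability at least $1-\delta$, then $\max_i\KL(\mathbb P_i\|\mathbb P_0)\ge\frac12\log(H/\delta)$.
\end{lemma}

\begin{proof}
Some $i\ge1$ is output with probability at most $\delta/H$ under $\mathbb P_0$. Data processing for this event gives $\KL(\mathbb P_i\|\mathbb P_0)\ge(1-\delta)\log(H/\delta)-\log2$. Finally, $\log2\le\frac13\log(H/\delta)$.
\end{proof}

\begin{lemma}[{\citealp[Chapter~16]{lecam}; \citealp{birge}}]\label{lem:test}
Let two convex sets of distributions be at $h$-distance at least $\eta$. There is a test between them, based on $N$ independent samples, whose error probability is at most $e^{-N\eta^2/2}$ under every member of either set.
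\end{lemma}

Hellinger balls are convex. Apply the lemma to the balls around $Q^0_\sigma$ and $Q^0_\tau$ whose radius is a quarter of the distance between the centers. This gives one test on the anchored samples for each pair $\{\sigma,\tau\}$, with
\begin{equation}\label{eq:test}
d_0(\pi,\sigma)\le\tfrac14d_0(\sigma,\tau)\quad\Longrightarrow\quad
\mathbb P(\tau\text{ beats }\sigma)\le\exp\Big(-\frac{N_0\,d_0(\sigma,\tau)^2}{8bm}\Big).
\end{equation}

The next lemma says that matrices with a short description by rows, and approximately a short description by columns, form few clusters.

\begin{lemma}\label{lem:twosided}
Let $k,t,\theta>0$ and $\ell\ge3$. Let $\mathcal R$ be a set of at most $k\ell$ matrices, each supported on one row, with entries in $[-\theta,\theta]$. Let $\mathcal K$ be a set of at most $k\ell$ matrices of the same shape, each supported on one column. Let $\mathcal R_k$ be the set of sums of at most $k$ members of $\mathcal R$ in distinct rows, and define $\mathcal K_k$ likewise for columns. Then
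\[
\mathcal F=\{X\in\mathcal R_k:\ \|X-Y\|^2\le kt\text{ for some }Y\in\mathcal K_k\}
\]
can be split into at most $2\exp\big(512\,\theta^2\frac kt\log^2\ell\big)$ parts of diameter at most $18\sqrt{kt}$.
\end{lemma}

\begin{proof}
Discard zero members of $\mathcal R$ and $\mathcal K$. Put $q=32\theta^2\log\ell/t$. It suffices to find $2(e\ell)^{8qk}$ parts. For real $a>0$, a set of size at most $a\ell$ has at most $\ell^a(1+1/\ell)^{a\ell}\le(e\ell)^a$ subsets of size at most $a$. In particular $|\mathcal R_k|\le(e\ell)^k$, which settles the case $q\ge1$.

Let $q<1$. Put each column index into a random set $S$ independently with probability $q$, and let $\|\cdot\|_S$ be the norm restricted to these columns.

Fix $X\in\mathcal F$ and a witness $Y_X\in\mathcal K_k$. The \emph{options} for a row are zero and the members of $\mathcal R$ in that row. For each row, list the differences $z$ between the options that $X$ does not use and the one it does use. The lists have $|\mathcal R|\le k\ell$ entries in all. Call $z$ \emph{hidden} if $\|z\|^2\ge t$ and $\|z\|_S^2<\frac q2\|z\|^2$. The squared entries of $z$ are at most $4\theta^2$. By the multiplicative Chernoff bound, $z$ is hidden with probability at most
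\[
\exp\big(-q\|z\|^2/(32\theta^2)\big)=\ell^{-\|z\|^2/t}.
\]
Let $\Phi_X$ be the sum of $\|z\|^2$ over hidden $z$. Since $\xi\ell^{-\xi/t}\le t/\ell$ for $\xi\ge t$, we have $\mathbb E\Phi_X\le kt$.

Any $X'\in\mathcal R_k$ differs from $X$ in at most $2k$ rows. Separate the row differences of squared norm below $t$, the hidden ones, and the rest. This gives
\begin{equation}\label{eq:sample}
\|X-X'\|^2\le2kt+\Phi_X+\tfrac2q\|X-X'\|_S^2 .
\end{equation}

Call $X$ \emph{good} for $S$ if all of the following hold:
\begin{itemize}
\item $\Phi_X\le8kt$;
\item $\|X-Y_X\|_S^2\le8qkt$;
\item at most $8qk$ summands of $Y_X$ lie in columns of $S$;
\item at most $8qk\ell$ members of $\mathcal K$ lie in columns of $S$.
\end{itemize}
By Markov's inequality each condition fails with probability at most $1/8$. So $X$ is good with probability at least $1/2$.

Let $\mathcal F'$ be a maximal subset of $\mathcal F$ with pairwise distances above $9\sqrt{kt}$. Choose $S$ for which at least half of $\mathcal F'$ is good. Suppose good $X,X'\in\mathcal F'$ have witnesses that agree on $S$. Then $\|X-X'\|_S^2\le32qkt$, so \eqref{eq:sample} gives $\|X-X'\|^2\le74kt$, and hence $X=X'$. By the last two conditions, the witnesses of good matrices have at most $(e\ell)^{8qk}$ distinct restrictions to $S$. Thus $|\mathcal F'|\le2(e\ell)^{8qk}$. Assign each member of $\mathcal F$ to a nearest member of $\mathcal F'$.
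\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Use the matrix of Section~\ref{sec:hard}. Let $J=\lfloor m/n\rfloor-1\ge m/(2n)$ and call blocks $1,\dots,J$ \emph{active}. Fix an injection $\pi_0$ whose image contains them. All our hypotheses have the form $g\pi_0$, where $g$ permutes each active block and fixes the other tokens. We apply Lemma~\ref{lem:fano} three times, with $\mathbb P_0$ the law of the data under $\pi_0$.

\smallskip\noindent\textbf{Step 1: Bound the divergences.}
Suppose $g$ moves $k$ tokens. The laws $Q^0_{g\pi_0}$ and $Q^0_{\pi_0}$ differ only at pairs $(u,y)$ where $\pi_0u$ is moved and $y$ is in its block. There are $kn$ such pairs. The laws $Q^1_{g\pi_0}$ and $Q^1_{\pi_0}$ differ only at pairs $(u,u')$ where $\pi_0u$ and $\pi_0u'$ share an active block and at least one is moved. There are at most $2kn$ such pairs.

By Lemma~\ref{lem:hard}(ii), each of these pairs contributes at most $(3bm)^{-2}\cdot6bm\le1/(bm)$ to the $\chi^2$ divergence. Hence
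\[
\KL(Q^0_{g\pi_0}\|Q^0_{\pi_0})\le\frac{kn}{bm},\qquad
\KL(Q^1_{g\pi_0}\|Q^1_{\pi_0})\le\frac{2kn}{bm}.
\]
If $g$ is a product of the symmetries in Lemma~\ref{lem:hard}(iii), then $Q^1_{g\pi_0}=Q^1_{\pi_0}$.

\smallskip\noindent\textbf{Step 2: Count anchored samples.}
Let $G=GL_r(\F_2)$, so that $|G|\ge2^{r^2-2}\ge2^{r^2/2}$. First let $g$ range over the non-identity elements of $G^J$, with one factor acting on each active block. Then $k\le m$ and $H/\delta\ge|G|^J$, so
\[
N_0\,\frac nb\ge\frac J2\log|G|,\qquad\text{which gives}\qquad N_0\ge\kappa\,\frac{bm}{n^2}\log^2n .
\]
Next take $H=J$ hypotheses, each applying a fixed non-identity element of $G$ to one active block. Then $k\le n$, so
\[
N_0\ge\frac{bm}{2n^2}\log\frac J\delta .
\]
Since $J\ge m/(2n)$ and $n\ge256$, we have $\log(J/\delta)+\log^2n\ge\log(m/\delta)+\frac12\log^2n$. Add the two bounds and use $w\le n<576w$ and $b/w^2=1/(\gamma^2b)$. This proves the first claim. All hypotheses in this step have the same native law, so revealing that law changes nothing.

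\smallskip\noindent\textbf{Step 3: Count all samples.}
Let $g$ range over $H=Jn/2\ge m/4$ disjoint transpositions inside active blocks. Then $k=2$, so
\[
(N_0+N_1)\frac{4n}{bm}\ge\frac12\log\frac m{4\delta}.
\]
Since $b/n>1/(576\gamma)$, the second claim follows.\qed

\subsection{Proof of Proposition~\ref{prop:entropy}}\label{app:entropy}

\noindent\textbf{Step 1: Describe a map by rows and by columns.}
Let $\sigma$ be any injection and let $j=\ham(\sigma,\pi)$. Choose a permutation $g$ of $\V$ with $g\pi=\sigma$ that maps $\sigma\U\setminus\pi\U$ onto $\pi\U\setminus\sigma\U$ and fixes all tokens outside $\pi\U\cup\sigma\U$. It moves $j$ tokens of $\pi\U$ and at most $2j$ tokens in all. For $x\in\pi\U$ and $y\in\V$, define
\begin{align*}
E(x,y)&=M(gx,gy)-M(x,y),\\
X(x,y)&=M(gx,y)-M(x,y),\\
Y(x,y)&=M(x,g^{-1}y)-M(x,y).
\end{align*}
We write $X_\sigma,Y_\sigma$ when needed. Then $\|X_\sigma-X_\tau\|=d_0(\sigma,\tau)$ and $\|X\|=d_0(\sigma,\pi)$.

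We claim that $\|E\|\le d_1(\sigma,\pi)$. Write $d_1^2$ as a sum over native outcomes, and fix $x=\pi u$.
\begin{itemize}
\item If $y=\pi u'$, the outcome $(u,u')$ contributes $E(x,y)^2$.
\item If $y\notin\pi\U\cup\sigma\U$, the outcome $(u,y)$ contributes $E(x,y)^2$.
\item If $y\in\sigma\U\setminus\pi\U$, then $(u,y)$ is impossible under $\sigma$ and $(u,gy)$ is impossible under $\pi$. Together they contribute $M(x,y)^2+M(gx,gy)^2\ge E(x,y)^2$.
\end{itemize}
These outcomes are distinct, which proves the claim. As $(X-Y)(x,y)=E(x,g^{-1}y)$, we get $\|X-Y\|\le d_1(\sigma,\pi)$.

On columns fixed by $g$ we have $Y=0$. On the other columns, $X$ has at most $2j^2$ nonzero entries, each of size at most $1$. Therefore
\begin{equation}\label{eq:small}
d_0(\sigma,\pi)^2\le d_1(\sigma,\pi)^2+2\ham(\sigma,\pi)^2 .
\end{equation}
If $k<1$ then $\mathcal S=\{\pi\}$. If $k\le t$, then \eqref{eq:small} shows that $\mathcal S$ has diameter at most $2\sqrt{3kt}$. One part suffices in both cases. Assume from now on that $k\ge\max\{1,t\}$, so that constant factors in the number of parts can be absorbed into $C$.

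Row $x$ of $X$ is determined by the pair $(x,gx)$, and column $y$ of $Y$ by the pair $(g^{-1}y,y)$. There are at most $T^2$ pairs. Lemma~\ref{lem:twosided}, with $(2k,t/2,1,T^2)$ in place of $(k,t,\theta,\ell)$, now proves the proposition for $m<T$.

For the rest of the proof let $m=T$ and $\sigma\in\mathcal S$. Then $g$ moves at most $k$ tokens, $\|E\|^2=d_1(\sigma,\pi)^2\le kt$, $\|X\|^2\le ks$ and $\|Y\|^2\le4ks$. We use only that the entries of $M$ lie in $[0,1]$.

\smallskip\noindent\textbf{Step 2: Treat the small entries.}
Let $\theta=(\log T)^{-1/2}$. Let $\phi$ clip a real number to $[-\theta,\theta]$, and let $\psi(\xi)=\xi-\phi(\xi)$. Both maps are $1$-Lipschitz and fix $0$. We apply them entrywise.

Since $\|\phi(X)-\phi(Y)\|^2\le kt$, Lemma~\ref{lem:twosided} applies to the clipped rows and columns with parameters $(k,t,\theta,T^2)$. It splits $\mathcal S$ into $\exp(C\frac kt\log T)$ parts, within each of which
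\begin{equation}\label{eq:part1}
\|\phi(X_\sigma)-\phi(X_\tau)\|\le18\sqrt{kt}.
\end{equation}

\smallskip\noindent\textbf{Step 3: Choose heavy lines and pivots.}
Call row $x$ \emph{heavy} if row $x$ or row $g^{-1}x$ of $X$ has squared norm above $st$. Call column $y$ \emph{heavy} if column $y$ or column $gy$ of $Y$ has squared norm above $st$. There are at most $2k/t$ heavy rows and $8k/t$ heavy columns. Let $\Omega$ be the set of positions in neither a heavy row nor a heavy column, and put $W=\psi(X)\mathbf 1_\Omega$.

Define $Y'(x,y)=Y(gx,gy)$ and $X'(x,y)=X(g^{-1}x,g^{-1}y)$. Direct substitution gives
\[
X-Y'=E,\qquad (X'-Y)(x,y)=E(g^{-1}x,g^{-1}y).
\]
So $Y$, $Y'$ and $X'$ are at squared distance at most $kt$, $kt$ and $4kt$ from $X$. Call a position in $\Omega$ \emph{solid} if $X,Y,X',Y'$ all exceed $\theta$ in absolute value there. At any other position of $\Omega$, one of these four matrices $Z$ has $\psi(Z)=0$, and so $|\psi(X)|\le|X-Z|$. Hence
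\begin{equation}\label{eq:nonsolid}
\sum_{(x,y)\text{ not solid}}W(x,y)^2\le6kt .
\end{equation}

Solid positions lie in the at most $k$ moved rows and the at most $k$ moved columns. Start with all rows uncovered. While some column has solid positions in at least $t$ uncovered rows, make it a \emph{pivot} and cover every row in which it has a solid position. Break ties by a fixed rule. This yields at most $k/t$ pivot columns and leaves at most $kt$ solid positions in uncovered rows.

Run the same procedure separately with rows and columns exchanged. This yields at most $k/t$ pivot rows and leaves at most $kt$ solid positions in uncovered columns. A pivot contains a solid position, so it is not heavy.

The \emph{record} of $\sigma$ consists of four lists:
\begin{itemize}
\item the pairs $(x,gx)$ for heavy rows $x$;
\item the pairs $(g^{-1}y,y)$ for heavy columns $y$;
\item the triples $(g^{-1}x,x,gx)$ for pivot rows $x$;
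\item the triples $(g^{-1}y,y,gy)$ for pivot columns $y$.
\end{itemize}
There are at most $(T+1)^{26k/t}$ records. If $\sigma$ and $\tau$ have the same record, they have the same $\Omega$. Also $X_\sigma=X_\tau$ on heavy rows and $Y_\sigma=Y_\tau$ on heavy columns. Therefore
\begin{equation}\label{eq:part2}
\|(\psi(X_\sigma)-\psi(X_\tau))\mathbf 1_{\Omega^c}\|\le\|X_\sigma-Y_\sigma\|+\|X_\tau-Y_\tau\|\le2\sqrt{kt}.
\end{equation}

\smallskip\noindent\textbf{Step 4: Read a short list of candidates from the record.}
For a pivot column $y$, the record determines columns $y$ and $gy$ of $Y$. For a pivot row $x$, it determines rows $x$ and $g^{-1}x$ of $X$. It therefore determines the set
\begin{align*}
\Gamma={}&\bigcup_{\text{pivot columns }y}\{(x,z):\ |Y(x,y)|>\theta,\ |Y(z,gy)|>\theta\}\\
&\cup\bigcup_{\text{pivot rows }x}\{(z,y):\ |X(g^{-1}x,z)|>\theta,\ |X(x,y)|>\theta\}.
\end{align*}
Pivots are not heavy, so each line used here has at most $st\log T$ entries above $\theta$ in absolute value. Thus
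\[
|\Gamma|\le\frac{2k}t(st\log T)^2\le k\ell,\qquad\text{where }\ell=3s^3\log^2T .
\]
By the definition of solid positions, $\Gamma$ contains $(x,gx)$ for every covered row $x$, and $(g^{-1}y,y)$ for every covered column $y$.

Let $X^*$ equal $W$ on covered rows and $0$ elsewhere. Let $Y^*$ equal $\psi(Y)\mathbf 1_\Omega$ on covered columns and $0$ elsewhere. Entries of $W$ have size at most $1$. So \eqref{eq:nonsolid} and the choice of pivots give
\[
\|X^*-W\|^2\le7kt,\qquad\|Y^*-W\|^2\le7kt+\|X-Y\|^2\le8kt .
\]
It follows that $\|X^*-Y^*\|^2\le(\sqrt7+\sqrt8)^2kt\le30kt$.

Fix a record. For $(x,z)\in\Gamma$, put into $\mathcal R$ the matrix with $\psi(M(z,\cdot)-M(x,\cdot))$ in row $x$, multiplied entrywise by $\mathbf 1_\Omega$. For $(z,y)\in\Gamma$, put into $\mathcal K$ the matrix with $\psi(M(\cdot,z)-M(\cdot,y))$ in column $y$, multiplied entrywise by $\mathbf 1_\Omega$. Every $\sigma$ with this record has $X^*\in\mathcal R_k$ and $Y^*\in\mathcal K_k$. Lemma~\ref{lem:twosided} with parameters $(k,30t,1,\ell)$ splits these maps into $\exp(C\frac kt\log^2\ell)$ parts, within each of which
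\begin{equation}\label{eq:part3}
\|W_\sigma-W_\tau\|\le(18\sqrt{30}+2\sqrt7)\sqrt{kt}.
\end{equation}

\smallskip\noindent\textbf{Step 5: Combine the partitions.}
Classify $\sigma$ by its part in Step~2, its record, and its part in Step~4. Since $\log^2\ell\le C(\log^2s+\log T)$, there are at most $\exp(C\frac kt(\log T+\log^2s))$ classes. We have $X=\phi(X)+\psi(X)\mathbf 1_{\Omega^c}+W$. By \eqref{eq:part1}, \eqref{eq:part2} and \eqref{eq:part3}, each class has $d_0$-diameter at most $(20+18\sqrt{30}+2\sqrt7)\sqrt{kt}\le125\sqrt{kt}$.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Put $\Xi=8T^2/\delta$ and $\varepsilon=6000^{-2}$. At most $T^{2k}$ injections are at Hamming distance $k$ from $\pi$, so
\begin{equation}\label{eq:union}
\sum_{\sigma\ne\pi}\Xi^{-\ham(\sigma,\pi)}\le\sum_{k\ge1}(\delta/8)^k\le\delta/7 .
\end{equation}
Let $L_0(\sigma)$ and $L_1(\sigma)$ be the likelihoods of the anchored and native samples. For $i\in\{0,1\}$,
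\begin{equation}\label{eq:affinity}
\mathbb E\frac{L_i(\sigma)}{L_i(\pi)}\le1,\qquad
\mathbb E\sqrt{\frac{L_i(\sigma)}{L_i(\pi)}}=\Big(1-\frac{d_i(\sigma,\pi)^2}{2bm}\Big)^{N_i}\le\exp\Big(-\frac{N_i\,d_i(\sigma,\pi)^2}{2bm}\Big).
\end{equation}

If $N_0\ge N_1$, maximize $L_0$. For large $C$ we have $N_0\ge2m\log\Xi/\gamma$. Since $d_0^2\ge w\ham$, \eqref{eq:affinity} gives $\mathbb P(L_0(\sigma)\ge L_0(\pi))\le\Xi^{-\ham(\sigma,\pi)}$, and \eqref{eq:union} finishes this case. Otherwise, for large $C$, we have $N_1\ge3m\log\Xi/(\varepsilon\gamma)$, and we proceed as follows.

\smallskip\noindent\textbf{Step 1: Build a confidence set from the native samples.}
Let
\[
\mathcal C=\{\sigma:\ L_1(\tau)\le\Xi^{\ham(\sigma,\tau)}L_1(\sigma)\text{ for all injections }\tau\}.
\]
By Markov's inequality, \eqref{eq:affinity} and \eqref{eq:union}, $\mathbb P(\pi\notin\mathcal C)\le\delta/7$.

Suppose $\ham(\sigma,\pi)=k$ and $d_1(\sigma,\pi)^2>\varepsilon wk$. Membership in $\mathcal C$ requires $L_1(\sigma)\ge\Xi^{-k}L_1(\pi)$. This has probability at most
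\[
\Xi^{k/2}\exp\big(-N_1\varepsilon\gamma k/(2m)\big)\le\Xi^{-k}.
\]
By \eqref{eq:union} again, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:conf}
\pi\in\mathcal C\qquad\text{and}\qquad d_1(\sigma,\pi)^2\le\varepsilon w\ham(\sigma,\pi)\ \text{ for all }\sigma\in\mathcal C .
\end{equation}
Condition on native samples for which \eqref{eq:conf} holds. The anchored samples are independent of them.

\smallskip\noindent\textbf{Step 2: Bound the size of the confidence set at each scale.}
Let $\sigma\in\mathcal C$ have $\ham(\sigma,\pi)=k\ge1$. By \eqref{eq:small}, $wk\le d_0(\sigma,\pi)^2\le\varepsilon wk+2k^2$. So $k\ge w/4$, and
\begin{equation}\label{eq:gap}
d_0(\sigma,\pi)\ge w/2 .
\end{equation}

Let $R_j=2^{-j}\sqrt{2bm}$, and note that $d_0\le R_0$ always. Let $\mathcal N_j$ be a maximal subset of $\mathcal C$ with pairwise $d_0$-distances above $R_j/16$, chosen as a function of $\mathcal C$ only.

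By \eqref{eq:conf}, the members of $\mathcal C$ within $3R_j$ of $\pi$ lie in the set $\mathcal S$ of Proposition~\ref{prop:entropy} with
\[
k=9R_j^2/w,\qquad s=w,\qquad t=\varepsilon w .
\]
The resulting parts have diameter at most $375\sqrt\varepsilon R_j=R_j/16$, so each contains at most one point of $\mathcal N_j$. Hence, for an absolute constant $C_1$,
\begin{equation}\label{eq:net}
|\{\tau\in\mathcal N_j:\ d_0(\tau,\pi)\le3R_j\}|\le\exp\big(C_1\Lambda(w)R_j^2/w^2\big).
\end{equation}

\smallskip\noindent\textbf{Step 3: Search with the anchored samples.}
Start from any $\hat\pi_0\in\mathcal C$. At stage $j$, stop and output $\hat\pi_j$ if $R_j<w/2$. Otherwise, call the members of $\mathcal N_j$ within $2R_j$ of $\hat\pi_j$ the \emph{candidates}. Let $\hat\pi_{j+1}$ be a candidate that beats, in the tests of \eqref{eq:test}, every candidate at distance at least $R_j/4$ from it. If a required choice does not exist, output an arbitrary map.

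For the analysis, fix $\pi_j\in\mathcal N_j$ within $R_j/16$ of $\pi$. Let $\mathcal G_j$ be the event that $\pi_j$ beats every $\tau\in\mathcal N_j$ with $d_0(\tau,\pi)\le3R_j$ and $d_0(\tau,\pi_j)\ge R_j/4$. By \eqref{eq:test} and \eqref{eq:net},
\[
\mathbb P(\mathcal G_j^c)\le\exp\Big[\Big(C_1\Lambda(w)-\frac{N_0\gamma^2b}{128m}\Big)\frac{R_j^2}{w^2}\Big]\le(\delta/4)^{4R_j^2/w^2},
\]
provided the constant in the condition on $N_0$ is large enough. Over the stages with $R_j\ge w/2$, taken in reverse order, the exponents are at least $1,4,16,\dots$. So all these events hold together with probability at least $1-\delta/2$.

Assume they do, and suppose $d_0(\hat\pi_j,\pi)\le R_j$, which is true for $j=0$. Then $\pi_j$ is a candidate, and every candidate is within $3R_j$ of $\pi$. So $\pi_j$ is an admissible choice for $\hat\pi_{j+1}$. Any admissible choice is within $R_j/4$ of $\pi_j$, since otherwise it would lose to $\pi_j$. Thus
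\[
d_0(\hat\pi_{j+1},\pi)\le R_j/4+R_j/16\le R_{j+1}.
\]
The output is a member of $\mathcal C$ at distance below $w/2$ from $\pi$. By \eqref{eq:gap} it equals $\pi$.\qed

\subsection{Proof of Corollary~\ref{cor:aut}}

Let $M$ be the adjacency matrix, identify $\U$ with $\V$, and take $\pi=\mathrm{id}$. Every automorphism $g$ has $d_1(g,\mathrm{id})=0$ and $d_0(g,\mathrm{id})^2\ge w\ham(g,\mathrm{id})$. Let $\beta(R)$ count the automorphisms within $d_0$-distance $R$ of the identity. The metric $d_0$ is invariant under right multiplication, so any set of automorphisms of diameter at most $R/2$ has at most $\beta(R/2)$ elements.

Apply Proposition~\ref{prop:entropy} with $k=\min\{T,R^2/w\}$, $s=R^2/k$ and $t=s/250^2$. It gives
\[
\log\beta(R)-\log\beta(R/2)\le C\,\frac ks\,(\log T+\log^2s).
\]
Sum this over $R=2^i\sqrt{Tw}$ for $i\in\mathbb Z$. Here $k/s=4^{-|i|}T/w$ and $s=4^{\max\{i,0\}}w$, so the sum is at most $C\frac Tw(\log T+\log^2w)$. Since $\beta(R)=1$ for small $R$, the upper bound follows.

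For tightness, take $J$ disjoint copies of the graph on the nonzero vectors of $\F_2^r\times\F_2^r$ in which $x\sim y$ when $\chi_x(y)=-1$. Two neighborhoods differ in at least $4^r/2$ vertices. There are at least $J!\,|GL_r(\F_2)|^J\ge J^{J/2}2^{Jr^2/2}$ automorphisms, and $T=J(4^r-1)$.\qed

\subsection{Proof of Theorem~\ref{thm:seq}}\label{app:seq}

\noindent\textbf{Step 1: Bound the posterior.}
Group the old tokens into classes by home block. Each class has at least $n$ tokens. Fix an injection $\pi_0$ and let $\pi=g\pi_0$, with $g$ uniform among the class-preserving permutations of $\V$. Let $Z_u$ count the anchored samples $(u,y)$ with $y$ in the home block of $\pi_0u$, and let $Z=\max_uZ_u$.

Fix $u$ and two tokens $v,v'$ in the class of $\pi_0u$. Composition with the transposition $(v\,v')$ is a prior-preserving bijection from $\{\pi u=v\}$ to $\{\pi u=v'\}$. It changes the images of at most two new tokens. By Lemma~\ref{lem:hard}(ii), it changes the likelihood by a factor of at most $3^{2Z}$. Summing over $v'$ shows that every event $\{\pi u=v\}$ has posterior probability at most $9^Z/n$. If $Z<z:=\frac14\log_3n$, this is at most $n^{-1/2}\le1/16$, simultaneously for all $(u,v)$.

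\smallskip\noindent\textbf{Step 2: Bound the largest count.}
Given $\pi$, each $Z_u$ is binomial with mean at most $\bar z=N_0n/(bm)$. Since $n\ge m^a$, we have $z\ge(a/5)\log m$. If $\bar z\le ze^{-1-10/a}$, the Chernoff bound gives
\[
\mathbb P(Z\ge z)\le m(e\bar z/z)^z\le me^{-10z/a}\le1/m .
\]
The average success probability would then be at most $1/16+1/m<1/2$, contrary to the hypothesis. Therefore
\[
N_0\ge\frac{bm}n\,ze^{-1-10/a}\ge\kappa_a\,\frac m\gamma\log m,
\]
as claimed.\qed

\end{document}
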